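\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\mcE}{\mathcal{E}}

\begin{document}

\title{Can one count the bottlenecks in a population history?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Mossel, R\'acz and Ross showed that detecting a change in population size of short duration $S$ takes order $1/S$ exact coalescence times, and asked what happens with sequence data. We show that the exponent can then be arbitrarily large. For each $M\ge2$ we give two explicit histories that alternate between two fixed sizes on $M$ pieces of a window of length $S$. Distinguishing them takes order at least $S^{-2M}$ independent loci of fixed length, however many individuals are sequenced. It follows that $k$ bottlenecks cannot be located from $L$ such loci at a minimax rate faster than $L^{-1/(4k)}$. Both exponents are sharp for nonrecombining loci. For a fixed sample size, the lower bound extends to chromosomes of any length under the sequentially Markov coalescents SMC and SMC$'$. It fails for long chromosomes under the exact coalescent with recombination. For small fixed $S$ and odd $M$, a total sequence length polynomial in $M$ suffices in the exact model, while both Markov approximations require a length exponential in $M$.
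\end{abstract}

\section{Introduction}

Reconstructions of past population size are often summarized by their bottlenecks: how many there were, and when they happened. Kim, Mossel, R\'acz and Ross~\cite{KMRR} gave lower bounds for such questions when the data are exact coalescence times of pairs of individuals at $L$ independent loci. If two histories take different constant values on a window of length $S$ and agree elsewhere, then $L$ must be at least of order $1/S$ to tell them apart. The uncertainty in the date of a bottleneck is therefore at least of order $1/L$. These bounds are tight for exact times. Their authors expected them to be conservative for sequence data, and left both sequence data and larger samples as open problems.

Here we determine how far the bounds can be raised. We keep two population sizes and one short window, but let the histories switch between the two sizes several times inside the window. With exact times this makes no difference to the order $1/S$. With sequence data at loci of fixed length, every additional switch can cost a further factor of $S^{-2}$. The same example shows that the Markov approximations used in whole genome inference can be exponentially less informative than the model they approximate.

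\subsection{The coalescent and sequence data}\label{sec:model}

We measure population size in units of its present value $N_0$, and time backwards in units of $N_0$ generations. Fix $T>0$ and $b\in(0,1)$, and put $\beta=1/b$. A history is specified by a finite union of intervals $B\subset[T,T+1]$, whose components we call \emph{bottlenecks}. The size is $b$ on $B$ and $1$ elsewhere, so the coalescence rate of a pair of lineages is
\[
 \lambda(t)=1+(\beta-1)\mathbf 1_B(t).
\]
A pairwise coalescence time $\tau$ has survival function $F(t)=\exp(-\int_0^t\lambda)$.

The data are the sequences of $n\ge2$ present day individuals at $L$ independent loci, each a copy of $[0,G)$. When $G$ is large we call the loci chromosomes. Mutation and recombination occur at known rates $\theta>0$ and $\rho\ge0$ per lineage and unit of length. We use the infinite sites model, and observe the position and the carriers of every segregating mutation. We consider the following models for the genealogy of a locus.

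\smallskip\noindent\emph{The exact model} is the ancestral recombination graph~\cite{GM}. Each pair of lineages merges at rate $\lambda(t)$. Each lineage splits at rate $\rho G$ and mutates at rate $\theta G$, in both cases at a uniform position.

\smallskip\noindent\emph{The sequentially Markov models} are the SMC~\cite{MC}, on which the PSMC method~\cite{LD} is based, and the SMC$'$~\cite{MW}. Each lineage carries an interval $I$ of ancestral material. It splits at rate $\rho|I|$ and mutates at rate $\theta|I|$, at a uniform point of $I$. Two lineages merge at rate $\lambda(t)$ if their intervals overlap (SMC), or if they overlap or abut (SMC$'$). We also use the standard equivalent description along the chromosome~\cite{MC,MW,WCH}. The local tree is a Markov process in which branches are cut at rate $\rho$ per unit of branch length, and the freed lineage joins each remaining branch at rate $\lambda(t)$. In the SMC$'$ it may also rejoin the branch from which it was cut.

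\smallskip
Positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $b,T,\theta,\rho$ unless we say otherwise. They may change from line to line.

\subsection{Overview of results and an example}

Let $0<S\le1$ and $M\ge2$. Cut the window $[T,T+S)$ at the Chebyshev points
\begin{equation}\label{eq:nodes}
 t_j=T+S\sin^2\frac{j\pi}{2M},\qquad j=0,\dots,M.
\end{equation}
Under hypothesis $H_1$ the bottlenecks are the intervals $[t_{j-1},t_j)$ with $j$ odd, and under $H_2$ they are those with $j$ even. Write $\lambda_1,\lambda_2$ for the two coalescence rates. The histories disagree at every time in the window. If $M=2k$, both have $k$ bottlenecks. If $M=2k-1$, the first has $k$ and the second has $k-1$.

Give each hypothesis prior probability $1/2$, and write the Bayes error rate as $(1-\mcE)/2$. Thus $\mcE$ is the total variation distance between the two laws of the data. For small $S$, an error rate of $5\%$ is reached with $O(1/S)$ exact pairwise coalescence times, whatever the value of $M$; see~\eqref{eq:exact}. Sequence data behave differently.

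\begin{theorem}\label{thm:main}
Consider testing $H_1$ against $H_2$ from $n$ sequences at $L$ independent loci of length $G$ in the exact model. There is a constant $C=C(b,T,\theta,\rho,G)$ such that, for all $n$, $L$, $M$ and $S$,
\[
 \mcE^2\le L\,(CMS)^{2M}.
\]
Hence, for fixed $M$, any classifier that is correct with probability $0.95$ needs order at least $S^{-2M}$ loci. If $\rho=0$, this order is attained with $n=2$.
\end{theorem}

The bound is uniform in the sample size and covers every method, including those that use linkage within a locus. It also determines the exponent for dating bottlenecks. Let $\mathcal B_k$ be the family of unions of at most $k$ intervals in $[T,T+1]$. We measure the error of an estimate $\widehat B$ by the total time $|\widehat B\triangle B|$ during which it has the wrong size.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main} there is $c=c(b,T,\theta,\rho,G)>0$ such that, for all $n$, $L$ and $k\ge1$,
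\[
 \inf_{\widehat B}\sup_{B\in\mathcal B_k}\E_B|\widehat B\triangle B|\ \ge\ \frac ck\,L^{-1/(4k)}.
\]
If $\rho=0$, an estimator using two sequences has risk at most $CL^{-1/(4k)}$ on $\mathcal B_k$, where $C=C(b,T,\theta,G,k)$.
\end{corollary}

So even for one bottleneck of known depth, with unknown endpoints, the lower bound of order $1/L$ improves to $L^{-1/4}$.

The constant in Theorem~\ref{thm:main} depends on the length of a locus, which leaves room for long chromosomes to do better. In the sequentially Markov models they do not.

\begin{theorem}\label{thm:smc}
Let $\rho>0$. Consider testing $H_1$ against $H_2$ from $n$ sequences at $L$ independent chromosomes of length $G\ge1$ under the SMC or the SMC$'$. There is a constant $C=C(b,T,\theta,\rho,n)$ such that, for all $L$, $G$, $M$ and $S$,
\[
 \mcE^2\le LG\,(CS)^{2M}.
\]
\end{theorem}

In the exact model they do.

\begin{theorem}\label{thm:arg}
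Let $\rho>0$. There are $S_0>0$ and $C$ such that the following holds for all $S\le S_0$ and all odd $M\ge5$. In the exact model, given two sequences at $L\ge C(M^2/S)^6$ independent chromosomes of length $G\ge CM^2/S$, there is a test that is correct with probability at least $0.95$ under each of $H_1$ and $H_2$.
\end{theorem}

For this pair of histories, then, a total length $LG$ of order $(M^2/S)^7$ is enough in the exact model, while the SMC and SMC$'$ need order at least $(CS)^{-2M}$. With $S$ small and fixed, the first quantity is polynomial in the number of bottlenecks and the second is exponential.

To see the size of the effect in a concrete case, we use a cruder bound with explicit constants, proved in Section~\ref{sec:uhrig}. If $n=2$ and $\rho=0$, then
\begin{equation}\label{eq:explicit}
 \mcE\le L\,\frac{\big((\beta+2\theta G)S\big)^M}{M!}.
\end{equation}
As in the human example of~\cite{KMRR}, take $N_0=27{,}320$, generations of 25 years, and $T=0.15$, which is about $100{,}000$ years. Let $b=0.1$ and $S=0.03$, which is about $20{,}000$ years. Loci of one kilobase with mutation rate $2.5\times10^{-8}$ per site and generation have $\theta G=0.683$. Table~\ref{tab} gives the result.

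\begin{table}[h]
\centering
\begin{tabular}{|l||cccc|}
\hline
Bottlenecks under $H_1$ and $H_2$ & 2 and 1 & 3 and 2 & 4 and 3 & 5 and 4\\
\hline
Exact times that suffice & 50 & 50 & 50 & 50\\
Sequenced loci needed, at least & 136 & $2.3\times10^4$ & $8.4\times10^6$ & $5.2\times10^9$\\
\hline
\end{tabular}
\caption{Data for a correct decision with probability $0.95$, from~\eqref{eq:exact} and~\eqref{eq:explicit}, for two individuals and nonrecombining loci. The human genome has about $3\times10^6$ kilobases.}
\label{tab}
\end{table}

\subsection{Organization of the paper}

Section~\ref{sec:proc} describes the two procedures behind the upper bounds and discusses related work. The lower bounds are proved in Section~\ref{sec:lower}, and the procedures are analyzed in Section~\ref{sec:upper}. Section~\ref{sec:disc} contains a discussion and open problems.

\section{Two simple procedures}\label{sec:proc}

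\subsection{Locating bottlenecks from nonrecombining loci}

Suppose that $\rho=0$. Let $Y$ be the number of differences between two sequences at a locus, and put $\pi_j(B)=\p_B(Y>j)$.
\begin{enumerate}
\item For $0\le j<2k$, compute the fraction $\widehat\pi_j$ of loci with more than $j$ differences.
\item Return a set $\widehat B\in\mathcal B_k$ that minimizes $\max_{j<2k}|\pi_j(\widehat B)-\widehat\pi_j|$.
\end{enumerate}
A minimizer exists because $\pi_j$ is continuous in the $2k$ endpoints. The accuracy of the estimate follows from the next inequality.

\begin{proposition}\label{prop:sign}
Let $\rho=0$ and $M\ge2$. Let $B,B'$ be two histories, and suppose that $[T,T+1]$ can be divided into $M$ intervals on each of which $\mathbf 1_B-\mathbf 1_{B'}$ does not change sign. Then, for some $c=c(b,T,\theta,G,M)>0$,
\[
 \max_{0\le j<M}|\pi_j(B)-\pi_j(B')|\ge c\,|B\triangle B'|^M .
\]
\end{proposition}

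\subsection{Counting bottlenecks from long chromosomes}\label{sec:test}

Suppose that $\rho>0$. Let $r_0=AM^2/S$, where $A\ge\max(1,\rho)$ is a large constant, and let $x=2r_0/\rho$.
\begin{enumerate}
\item On each chromosome, let $Y_y$ be the number of differences between the two sequences in $[y,y+1)$. Compute $\Xi=Y_0(Y_x-4Y_{2x})$.
\item Average $\Xi$ over the chromosomes, and choose the hypothesis under which $\E\Xi$ is closer to this average.
\end{enumerate}
Let $\tau,\tau'$ be the pairwise coalescence times at two sites between which a lineage recombines at rate $r$. Put $\Gamma_i(r)=\E_i[\tau\tau']$, computed in the exact model under $H_i$.

\begin{proposition}\label{prop:cov}
Let $M\ge5$ be odd, and let $\gamma=3(\beta-1)^2(\beta+1)e^{-2T}$. There is a number $\kappa=O(S)$, not depending on $r$, such that for $r_0\le r\le5r_0$,
\[
 \Gamma_1(r)-\Gamma_2(r)=\frac{\kappa}{r^2}-\frac{\gamma+O(S+e^{-A}+A^3S^2)}{r^3}.
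\]
\end{proposition}

The proof shows that each jump in population size contributes a term of order $r^{-3}$, and that the two jumps of the extra bottleneck do not cancel. The statistic $\Xi$ is designed to remove the $r^{-2}$ term. There is a parallel with Kac's question about drums~\cite{Kac}, which gave~\cite{KMRR} its title: the number of holes in a drum also appears in a lower order term of an asymptotic expansion.

\subsection{Related theoretical work}

Johndrow and Palacios~\cite{JP} sharpened the bounds of~\cite{KMRR} to exact Bayes error rates, and studied the SMC and SMC$'$ by simulation. Kim, Koehler, Moitra, Mossel and Ramnarayan~\cite{KKMMR} proved lower bounds that are exponential in the number of subpopulations. In both papers the data are exact coalescence times, from which our two histories are easy to distinguish.

The closest lower bound for mutation data is due to Terhorst and Song~\cite{TS}. It is also uniform in $n$, but it concerns estimators based on the frequency spectrum of $s$ independent sites. They obtain a rate of $1/\log s$ by letting the size during a bottleneck tend to zero with $s$; for a bottleneck of fixed size and duration their bound has order $1/s$. Our sizes are fixed, and our bounds apply to the complete sequences.

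The switching times~\eqref{eq:nodes} are borrowed from quantum control, where they form Uhrig's dynamical decoupling sequence~\cite{U}. Their cancellation property, Lemma~\ref{lem:uhrig} below, is a theorem of Yang and Liu~\cite{YL}, and we include a version of their proof. What we add is Proposition~\ref{prop:key}, which turns this cancellation into a bound on likelihood ratios for jump processes with unbounded rates. That step gives the sharp exponent $2M$, where a bound on transition kernels gives only the exponent $M$ of~\eqref{eq:explicit}. The proof of Proposition~\ref{prop:sign} counts sign changes, as Bhaskar and Song~\cite{BS} did for identifiability, and resembles moment comparisons for finite mixtures~\cite{WY}.

The correlation of heterozygosity along a genome is an established statistic~\cite{Lynch}, and the two-site chain used to compute it is classical~\cite{Gr,SC}. Schaper et al.~\cite{Sch} studied the covariance of coalescence times under recurrent bottlenecks. Comparisons of the exact and sequentially Markov models have mostly found close agreement~\cite{EMM,WCH}, with an exception noted in~\cite{EMM} for populations separated by reduced gene flow. We know of no earlier exponential separation between their sample complexities.

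\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Facts about the Hellinger distance}

For laws with densities $f_1,f_2$, let $d_H^2=\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2$. We use the following standard facts. Total variation satisfies $d_{TV}^2\le2d_H^2$. The quantity $d_H^2$ is subadditive over independent coordinates, and cannot increase when the same Markov kernel is applied to both laws. If two joint laws share their first marginal, their $d_H^2$ is the average of $d_H^2$ between the conditional laws. Finally, the Bayes error from $L$ independent observations is at most $\frac12(1-d_H^2)^L$.

Each of our two histories spends time $S/2$ in bottlenecks, by the case $m=1$ of Lemma~\ref{lem:uhrig}. So on the window one of the densities $\lambda_iF_i$ is at least $\beta e^{-T-(1+\beta)S/2}$, while the other is at most $e^{-T}$. For one exact coalescence time this gives
\begin{equation}\label{eq:exact}
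 d_H^2\ge\frac S2\,e^{-T}\Big(\sqrt\beta\,e^{-(1+\beta)S/4}-1\Big)_+^2 .
\end{equation}
This has order $S$ for small $S$, and exceeds $0.047$ for the parameters of Table~\ref{tab}.

\subsection{Cancellation at the Chebyshev points}\label{sec:uhrig}

\begin{lemma}[Yang and Liu~\cite{YL}]\label{lem:uhrig}
Let $m<M$, and let $h_1,\dots,h_m$ be functions on $\{1,\beta\}$ whose values are numbers, matrices or bounded operators. Then
\[
 \int_{T<s_1<\dots<s_m<T+S}h_1(\lambda_i(s_1))\cdots h_m(\lambda_i(s_m))\,ds
\]
is the same for $i=1$ and $i=2$.
\end{lemma}

\begin{proof}
Substitute $s=T+S\sin^2(\phi/2)$ with $0<\phi<\pi$, so that $ds=\frac S2\sin\phi\,d\phi$. Then $h_j(\lambda_i(s))=h_j'\pm\sigma(\phi)h_j''$, where $h_j',h_j''$ are constant, $\sigma(\phi)=\operatorname{sign}\sin M\phi$, and the sign is determined by $i$. After expanding the product, it suffices to show that the scalar iterated integrals with an odd number of factors $\sigma$ vanish. In $L^2$, $\sigma$ is a sum of multiples of $\sin\ell M\phi$ with $\ell$ odd. By multilinearity we may replace each factor $\sigma$ by one such function.

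Integrate in the order $\phi_1,\phi_2,\dots$. We claim that after $j\le m$ integrations the result is:
\begin{itemize}
\item a combination of cosines with integer frequencies within $j$ of even multiples of $M$, if an even number of factors $\sin\ell M\phi$ has been used;
\item a combination of sines with integer frequencies within $j$ of odd multiples of $M$, if an odd number has been used.
\end{itemize}
This holds for $j=0$. Multiplying by $\sin\ell M\phi$ exchanges the two cases. Multiplying by $\sin\phi$ shifts frequencies by one and exchanges sines with cosines, and integrating from $0$ exchanges them back. In the first case the integration may add a constant, which is allowed. In the second case we integrate cosines whose frequencies are nonzero, because $j<M$, so only sines result. This proves the claim. In the odd case, evaluation at $\pi$ gives zero.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:explicit}]
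The total rate of events is at most $q=\beta+2\theta G$. On the window, generate the events by applying a transition kernel that depends on $\lambda_i(t)$ at each point $t$ of a Poisson process of rate $q$. Given that there are $m<M$ points, Lemma~\ref{lem:uhrig} shows that the resulting ordered list of events has the same law under both hypotheses. The probability of at least $M$ points is at most $(qS)^M/M!$. Now sum over loci.
\end{proof}

\subsection{Jump processes observed without their times}

Consider a nonexplosive jump process with rate kernel $\mathsf A(z,dz')+\lambda_i(t)\mathsf B(z,dz')$, where $\mathsf A$ and $\mathsf B$ are nonnegative and have finite total masses $\mathsf a(z)$ and $\mathsf b(z)$. Run it on $[T/2,T+S]$ from a fixed state $z_0$. Its \emph{skeleton} is the list $z_0,\dots,z_R$ of states visited, together with the type, $\mathsf A$ or $\mathsf B$, of each jump. The skeleton does not record the times of the jumps, or which of them fell in the window. Put
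\begin{equation}\label{eq:xi}
 Q=\max_{0\le j\le R}\big(\mathsf a(z_j)+\beta\mathsf b(z_j)\big),\qquad
 \xi=S\Big((1+\beta)Q+\frac{2\beta R}{T}\Big).
\end{equation}

\begin{proposition}\label{prop:key}
The densities $f_1,f_2$ of the skeleton under the two hypotheses satisfy
\begin{equation}\label{eq:ratio}
 |f_1-f_2|\le(e\xi/M)^M\max(f_1,f_2).
\end{equation}
Consequently $d_H^2\le\frac12\sum_{i=1,2}\E_i\big[(e\xi/M)^{2M}\big]$.
\end{proposition}

\begin{proof}
Fix a skeleton, and take densities with respect to the product of the kernels $\mathsf A$ and $\mathsf B$ along it. Define a matrix $U(\lambda)$ indexed by $\{0,\dots,R\}$ as follows. Its $(j,j)$ entry is $-\mathsf a(z_j)-\lambda\mathsf b(z_j)$. Its $(j-1,j)$ entry is $1$ or $\lambda$, according as jump $j$ has type $\mathsf A$ or $\mathsf B$. The other entries vanish. Integrating the path density over the jump times shows that $f_i$ is the last coordinate, at time $T+S$, of the row vector that solves $J'=JU(\lambda_i(t))$ and equals $(1,0,\dots,0)$ at time $T/2$.

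On $[T/2,T)$ both rates equal $1$. With $q_j=\mathsf a(z_j)+\mathsf b(z_j)$, for $0<w\le T/2$ we have
\[
 J_j(T/2+w)=w^j\int_{0=s_0<s_1<\dots<s_j<s_{j+1}=1}\exp\Big(-w\sum_{l=0}^jq_l(s_{l+1}-s_l)\Big)\,ds .
\]
The integral is nonincreasing in $w$, so $J_j'\le(j/w)J_j$. Since $J_j'=J_{j-1}-q_jJ_j$, the vector $v=J(T)$ satisfies
\begin{equation}\label{eq:shift}
 v_{j-1}\le(2R/T+Q)\,v_j,\qquad 1\le j\le R .
\end{equation}

Let $W(\lambda)=QI+U(\lambda)$. This matrix is nonnegative, with diagonal entries at most $Q$ and superdiagonal entries at most $\beta$. By~\eqref{eq:shift}, $vW(\lambda)\le(\xi/S)v$ coordinatewise. Solving the equation on the window by iteration gives
\[
 f_i=e^{-QS}\sum_{m\ge0}a_{i,m},\qquad
 a_{i,m}=\int_{T<s_1<\dots<s_m<T+S}\big(vW(\lambda_i(s_1))\cdots W(\lambda_i(s_m))\big)_R\,ds .
\]
Here $a_{i,0}=v_R$ and $0\le a_{i,m}\le v_R\,\xi^m/m!$. By Lemma~\ref{lem:uhrig}, $a_{1,m}=a_{2,m}$ for $m<M$. As $e^{-QS}v_R\le f_1$, we obtain
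\[
 |f_1-f_2|\le f_1\sum_{m\ge M}\frac{\xi^m}{m!}.
\]
If $\xi\le M$, the sum is at most $(\xi/M)^Me^M$. If $\xi>M$, then~\eqref{eq:ratio} is trivial. The last assertion follows from
\[
 (\sqrt{f_1}-\sqrt{f_2})^2\le\frac{(f_1-f_2)^2}{\max(f_1,f_2)}\le(e\xi/M)^{2M}(f_1+f_2).\qedhere
\]
\end{proof}

In the applications, $\mathsf B$ describes mergers and $\mathsf A$ describes recombinations and mutations. We let the state include the ordered list of past events, with their positions and the lineages involved. The sequences are determined by this list as it grows, without reference to the times of the events.

\subsection{Loci of fixed length}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The hypotheses agree before $T/2$ and after $T+S$. We may therefore condition on the process up to $T/2$ and apply Proposition~\ref{prop:key}, which gives
\begin{equation}\label{eq:onelocus}
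 \mcE^2\le2L\max_i\E_i\big[(e\xi/M)^{2M}\big].
\end{equation}
Let $K_t$ be the number of lineages at time $t$, and let $Z=K_{T/2}+R$. There are at most $Z$ lineages throughout $[T/2,T+S]$, so $\xi\le CSZ^2$. We show that $Z$ has an exponential moment bounded uniformly in $n$. Constants in this proof may depend on $G$.

Let $V_t=\exp(K_t-16/t)$, with $V_0=0$. Since $\lambda\ge1$, its drift is at most
\[
 V_t\Big(\frac{16}{t^2}+\rho G(e-1)K_t-(1-e^{-1})\binom{K_t}2\Big)
 \le V_t\Big(\frac{16}{t^2}+C-\frac{K_t^2}4\Big).
\]
The last bracket is positive only if $K_t\le8/t+C$, and then $V_t\le Ce^{-8/t}$. So the drift is bounded above by a constant. Dynkin's formula, with localization and Fatou's lemma, gives $\E e^{K_{T/2}}\le C$.

Next let $R_t$ count the events in $[T/2,t]$, and let $V_t'=\exp(K_t+R_t/2)$. Its drift is at most
\[
 V_t'\Big(CK_t-(1-e^{-1/2})\binom{K_t}2\Big)\le CV_t' .
\]
Hence $\E_ie^{R/2}\le C$. By the Cauchy--Schwarz inequality $\E_ie^{Z/4}\le C$, and so $\E_iZ^{4M}\le(CM)^{4M}$. Substituting in~\eqref{eq:onelocus} completes the proof.
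\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:rate}]
Let $C\ge1$ be the constant of Theorem~\ref{thm:main}. Take $M=2k$ and $S=(4L)^{-1/(4k)}/(2Ck)$, so that $\mcE\le1/2$. Both histories belong to $\mathcal B_k$, and their symmetric difference has measure $S$. By the triangle inequality, the two risks of any estimator add up to at least $S(1-\mcE)\ge S/2$.
\end{proof}

\subsection{Sequentially Markov chromosomes}

\begin{proof}[Proof of Theorem~\ref{thm:smc}]
Constants in this proof may depend on $n$. Consider one chromosome. Call a maximal interval of sites having at least two ancestors at time $T/2$ a \emph{block}. A site outside the blocks is carried by a single lineage from then on, so later mutations at that site do not segregate. The \emph{trace} on a block $I$ is the collection of nonempty intersections of the lineages with $I$, together with their mutations in $I$.

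\smallskip\noindent\emph{Step 1: the traces evolve independently.} A split or a mutation affects only the block in which it occurs. A merger affects a block only if both lineages meet that block. Two lineages cannot both meet two different blocks, since both would then cover the sites between those blocks. Thus each event changes at most one trace. Moreover, two intervals that meet $I$ overlap, or abut, exactly when their intersections with $I$ do. So the rates for each trace depend on that trace alone. Given the process up to $T/2$, the traces are therefore independent jump processes of the kind in Proposition~\ref{prop:key}, and they determine the data. Writing $\xi_I$ for the quantity~\eqref{eq:xi} of block $I$, we get
\begin{equation}\label{eq:blocks}
 \mcE^2\le L\sum_{i=1,2}\E_i\sum_I(e\xi_I/M)^{2M}.
\end{equation}

\smallskip\noindent\emph{Step 2: the rates are linear in the size of a block.} Let $Z_I$ be $1+|I|$ plus the number of splits and mutations at positions in $I$ during $[0,T+S]$. The trace has at most $CZ_I$ lineages and makes at most $CZ_I$ jumps. Each site is covered by at most $n$ lineages, and lies in the closure of at most $2n$. If two intervals overlap or abut, the left endpoint of one lies in the closure of the other. So at most $CZ_I$ pairs can merge at any time. It follows that $\xi_I\le CSZ_I$.

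\smallskip\noindent\emph{Step 3: blocks are short.} Along the chromosome, the part of the local tree more recent than $T/2$ is a Markov process with jump rate at most $\rho nT/2$. Fix any state of this process. There are at most $n-1$ coalescences, so one of $n$ equal subintervals of $[0,T/2]$ contains none. Suppose that $m$ branches cross this subinterval, and single one of them out. Consider the move that cuts one of the others in the first half of the subinterval and joins it to the chosen branch in the second half. This move has rate at least $c$. With probability at least $c$, the next $m-1$ jumps are such moves, one for each of the other branches, and all occur within distance $1$. The tree then has height less than $T/2$. By the Markov property, the distance from a given site to the next site outside all blocks, or to the end of the chromosome, exceeds $y$ with probability at most $Ce^{-cy}$.

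\smallskip\noindent\emph{Step 4: summing over blocks.} For an integer $0\le j<G$, let $Z^{(j)}$ be the sum of $Z_I$ over the blocks whose left endpoint lies in $[j,j+1)$. Let $y\ge1$. By Step 3, these blocks all lie in $[j,j+1+y]$ except with probability $Ce^{-cy}$. The splits and mutations can be realized as a subset of a Poisson process of intensity $n(\rho+\theta)$ in position and time. So the number of them in $[j,j+1+y]\times[0,T+1]$ is at most $Cy$, except with probability $Ce^{-cy}$. Every left endpoint of a block, other than $0$, is the position of a split. Together these facts give $\p_i(Z^{(j)}>Cy)\le Ce^{-cy}$. Therefore
\[
 \E_i\sum_IZ_I^{2M}\le\sum_j\E_i\big(Z^{(j)}\big)^{2M}\le\lceil G\rceil(CM)^{2M}.
\]
Combining this with Step 2 and~\eqref{eq:blocks} proves the theorem.
\end{proof}

\section{Analysis of the procedures}\label{sec:upper}

\subsection{Nonrecombining loci}

In this subsection constants may also depend on $G$ and $M$.

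\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Let $\delta=|B\triangle B'|\le1$, and let $\varepsilon$ be the maximum in the statement. Let $\lambda,\tilde\lambda$ be the two rates, and let $D=F-\tilde F$ be the difference of the survival functions. Given $\tau$, the count $Y$ is Poisson with mean $\mu\tau$, where $\mu=2\theta G$. Integration by parts gives
\[
 \pi_j(B)=\frac{\mu^{j+1}}{j!}\int_0^\infty t^je^{-\mu t}F(t)\,dt .
\]
Hence every monic polynomial $p$ of degree less than $M$ with all roots in $[T,T+1]$ satisfies
\begin{equation}\label{eq:poly1}
 \Big|\int_0^\infty pD\,e^{-\mu t}\,dt\Big|\le C\varepsilon .
\end{equation}

Put $H(t)=\int_0^t(\tilde\lambda-\lambda)$. Then $D$ has the same sign as $H$. Also $|D|\le|H|$ everywhere, and $|D|\ge c|H|$ on $[0,T+3]$. The function $H$ vanishes on $[0,T]$, is monotone on each of the $M$ given intervals, and is constant after $T+1$. It has total variation $(\beta-1)\delta$, so $\max|H|\ge(\beta-1)\delta/(2M)$. As $H$ is Lipschitz, $|H|\ge c\delta$ on some interval of length $c\delta$ in $[T,T+2]$. By scaling, a monic polynomial of degree $d$ has $L^1$ norm at least $c\delta^{d+1}$ on this interval. Thus
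\begin{equation}\label{eq:poly2}
 \int_0^\infty|pD|\,e^{-\mu t}\,dt\ge c\delta^M\qquad\text{if $p$ is monic and }\deg p\le M-2 .
\end{equation}

Since $H$ starts at zero, it changes sign at most $M-1$ times. If it does so at most $M-2$ times, let $p$ have a simple root at each sign change. Then $pD$ has constant sign, and~\eqref{eq:poly1} and~\eqref{eq:poly2} finish the proof.

Otherwise the last sign change occurs at a point $z$ of the last interval of monotonicity, so $|H|\le h:=|H(T+1)|$ on $[z,\infty)$. First apply~\eqref{eq:poly1} to the polynomial with all $M-1$ roots. The integrand has constant sign, and keeping only $[T+2,T+3]$ gives $h\le C\varepsilon$. Now let $p$ have only the first $M-2$ roots. Then $pD$ has constant sign on $[0,z]$, so
\[
 c\delta^M\le\Big|\int_0^\infty pD\,e^{-\mu t}dt\Big|+2\int_z^\infty|pD|\,e^{-\mu t}dt\le C\varepsilon+Ch\le C\varepsilon .\qedhere
\]
\end{proof}

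\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}]
For $H_1$ and $H_2$, Proposition~\ref{prop:sign} gives an event $\{Y>j\}$ whose probabilities differ by at least $cS^M$. Its frequency among $CS^{-2M}$ loci distinguishes the hypotheses.

If $B,B'\in\mathcal B_k$, there cannot be $2k+1$ increasing points lying alternately in $B\setminus B'$ and $B'\setminus B$, since one of the sets would have $k+1$ components. So Proposition~\ref{prop:sign} applies with $M=2k$. By the definition of $\widehat B$,
\[
 \E|\widehat B\triangle B|^{2k}\le C\,\E\max_{j<2k}|\widehat\pi_j-\pi_j(B)|\le CL^{-1/2}.
\]
Jensen's inequality gives the stated risk.
\end{proof}

\subsection{Long chromosomes in the exact model}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
All implicit constants below are independent of $M$, $S$, $A$ and $r$.

\smallskip\noindent\emph{Step 1: a formula for $\Gamma$.} Fix either history. For $j=2,3,4$, let $p_j(t)$ be the probability that neither site has coalesced by time $t$ and that the material at the two sites is carried by $j$ lineages. The transitions $2\to3$, $3\to4$, $3\to2$ and $4\to3$ have rates $2r$, $r$, $\lambda$ and $4\lambda$. Each site coalesces at rate $\lambda$. The two coalescences are simultaneous in state $2$, and are separate events in states $3$ and $4$. Put
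\[
 u=p_2/F^2,\qquad v=p_3/F^2,\qquad w=(p_2+p_3+p_4)/F^2 .
\]
Then $u(0)=w(0)=1$ and $v(0)=0$, and the forward equations become
\begin{equation}\label{eq:ode}
 u'=-2ru+\lambda(u+v),\qquad v'=-rv+2ru+\lambda(4w-4u-5v),\qquad w'=\lambda u .
\end{equation}
The conditional expectation of $\tau$ given the process up to time $t$ is a martingale of finite variation. Its only jump occurs at $t=\tau$, and has size $-\int_t^\infty F/F(t)$. The same holds for $\tau'$. The covariance of $\tau$ and $\tau'$ is the expected sum of the products of simultaneous jumps, so
\begin{equation}\label{eq:Gamma}
 \Gamma(r)=g(0)+\int_0^\infty\lambda u g\,dt,\qquad\text{where } g(t)=\Big(\int_t^\infty F\Big)^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: approximating $u$ and $v$.} Set $\lambda=1$ at negative times. Let $X$ and $X'$ be independent exponential variables with rates $2r$ and $r$, and define
\[
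 v^0(t)=\frac4r\,\E\lambda(t-X'),\qquad u^0(t)=\frac2{r^2}\,\E\big[\lambda(t-X)\lambda(t-X-X')\big].
\]
These solve $(v^0)'=-rv^0+4\lambda$ and $(u^0)'=-2ru^0+\lambda v^0$.

On $[0,T+2]$ the functions $u,v,w$ are nonnegative and bounded. By~\eqref{eq:ode}, $(2u+v)'=-r(2u+v)+O(1)$. Hence $2u+v\le2e^{-rt}+O(1/r)$, and so $w=1+O(1/r)$. For $t\ge T/4$ we have $u+v=O(1/r)$, and the first equation then gives $u=O(r^{-2})$ for $t\ge T/2$. From that time on, the second equation reads $v'=-rv+4\lambda+O(1/r)$, which gives $v=v^0+O(r^{-2})$ for $t\ge3T/4$. Using the first equation once more, we conclude that
\begin{equation}\label{eq:approx}
 u=u^0+O(r^{-3}),\qquad v=v^0+O(r^{-2})\qquad\text{on }[T,T+2].
\end{equation}
We now split the integral in~\eqref{eq:Gamma} at $T$ and at $t_*=T+2S$. Subscripts on $F,g,u,v,w$ indicate the hypothesis. Note that $F_1=F_2$ outside the window, and that $\p(X+X'>s)\le2e^{-rs}$.

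\smallskip\noindent\emph{Step 3: times before $T$.} Here $u_1=u_2$ and $|g_1-g_2|\le C|\int_T^{T+S}(F_1-F_2)|$. On the window,
\[
 F_i(t)=e^{-T}\sum_{j\ge0}(-1)^j\int_{T<s_1<\dots<s_j<t}\lambda_i(s_1)\cdots\lambda_i(s_j)\,ds .
\]
After integration in $t$, the terms with $j+1<M$ agree by Lemma~\ref{lem:uhrig}. So $g(0)$ and the integral over $[0,T]$ contribute $O((\beta S)^M/M!)$ to $\Gamma_1-\Gamma_2$. Since $M\ge5$ and $r\le5AM^2/S$, this is $O(A^3S^2r^{-3})$.

\smallskip\noindent\emph{Step 4: times after $t_*$.} Here $\lambda=1$ and $g=F^2$, so the integral is the expected time spent in state $2$ after $t_*$. Let $c_j$ be this expected time starting from state $j$. Then $(2r+1)c_2=1+2rc_3$, $(r+3)c_3=c_2+rc_4$ and $6c_4=4c_3$, which gives
\[
 (c_2,c_3,c_4)=\frac{(r+9,\,3,\,2)}{2r^2+13r+9}.
\]
The integral equals $F^2\big(c_4w+(c_3-c_4)v+(c_2-c_4)u\big)$, evaluated at $t_*$. The two rates agree on $[t_*-S,t_*]$, so at $t_*$ the estimates~\eqref{eq:approx} give
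\[
 u_1-u_2=O(e^{-rS}r^{-2}+r^{-3}),\qquad v_1-v_2=O(e^{-rS}r^{-1}+r^{-2}).
\]
Also $w_1-w_2=O(r^{-2})$, because $w_1(T)=w_2(T)$ and $w'=\lambda u$. The contribution to $\Gamma_1-\Gamma_2$ is therefore $O((e^{-A}+S)r^{-3})$.

\smallskip\noindent\emph{Step 5: the contribution of a jump.} By~\eqref{eq:approx}, the integral over $[T,t_*]$ is $2r^{-2}I_i+O(Sr^{-3})$, where
\[
 I_i=\int_T^{t_*}\Phi_ig_i\,dt,\qquad \Phi_i(t)=\lambda_i(t)\,\E\big[\lambda_i(t-X)\lambda_i(t-X-X')\big].
\]
Suppose first that the rate has a single jump, from $\alpha$ to $\alpha'$. At time $s$ after the jump, $\Phi-\lambda^3$ equals
\[
 \psi(s)=\alpha'\Big((\alpha^2-\alpha'^2)\,\p(X>s)+(\alpha\alpha'-\alpha'^2)\,\p(X\le s<X+X')\Big).
\]
Thus $|\psi(s)|\le Ce^{-rs}$ and $\int_0^\infty\psi=\alpha'(\alpha-\alpha')(\alpha+3\alpha')/(2r)$. Write this integral as $\gamma_+/r$ for the jump $1\to\beta$ and as $\gamma_-/r$ for the jump $\beta\to1$. Then
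\begin{equation}\label{eq:gammas}
 \gamma_++\gamma_-=\frac{\beta(1-\beta)(1+3\beta)+(\beta-1)(\beta+3)}2=-\frac32(\beta-1)^2(\beta+1).
\end{equation}

In our histories the gaps between jumps are among the numbers
\[
 d_j=t_j-t_{j-1}=S\sin\frac\pi{2M}\,\sin\frac{(2j-1)\pi}{2M}\ \ge\ \frac{S\min(j,M+1-j)}{M^2}.
\]
Hence $\sum_je^{-rd_j}=O(e^{-A})$. Consider the integral from one jump to the next, or to $t_*$ in the case of the last jump. We compare it with the single jump calculation, making three errors. Ignoring the earlier jumps, the latest of which is at distance $d$, changes $\Phi$ by $O(e^{-r(s+d)})$ and the integral by $O(e^{-rd}/r)$. Replacing the Lipschitz function $g_i$ by its value at the jump changes $\int\psi g_i$ by $O(r^{-2})$. Extending the integral of $\psi$ from an interval of length $d'$ to $[0,\infty)$ costs $O(e^{-rd'}/r)$. Summing over jumps, and using $M/r\le S$, we obtain
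\begin{equation}\label{eq:Ii}
 I_i=\int_T^{t_*}\lambda_i^3g_i\,dt+\frac1r\sum_{\text{jumps }t_j\text{ of }\lambda_i}\gamma_\pm\,g_i(t_j)+O\Big(\frac{S+e^{-A}}r\Big),
\end{equation}
where the sign is the direction of the jump.

\smallskip\noindent\emph{Step 6: pairing the jumps.} Since $M$ is odd, $\lambda_1$ jumps at $t_0,\dots,t_M$ and $\lambda_2$ jumps at $t_1,\dots,t_{M-1}$. Pair the jump of $\lambda_2$ at $t_j$ with the jump of $\lambda_1$ at $t_{j-1}$, which has the same direction. The sequence $d_j$ is unimodal with maximum $O(S/M)$, so its alternating partial sums are $O(S/M)$. Hence $\sup_t|\int_0^t(\lambda_1-\lambda_2)|=O(S/M)$, and so $\|g_1-g_2\|_\infty=O(S/M)$. The paired terms in~\eqref{eq:Ii} therefore differ in total by at most $Cr^{-1}\sum_j(d_j+S/M)=O(S/r)$.

The unpaired jumps of $\lambda_1$ are at $t_{M-1}$ and $t_M$, one in each direction. At both times $g_1=e^{-2T}+O(S)$. With $\kappa=2\int_T^{t_*}(\lambda_1^3g_1-\lambda_2^3g_2)\,dt=O(S)$, equations~\eqref{eq:gammas} and~\eqref{eq:Ii} give
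\[
 \frac2{r^2}(I_1-I_2)=\frac\kappa{r^2}-\frac{\gamma+O(S+e^{-A})}{r^3}.
\]
Adding the errors from Steps 3, 4 and 5 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arg}]
We use the test of Section~\ref{sec:test}, which needs $G\ge2x+1$. Let $\tau(y)$ be the coalescence time at site $y$. Given the genealogy, the counts $Y_0,Y_x,Y_{2x}$ are independent and Poisson, and $Y_y$ has mean $2\theta\int_y^{y+1}\tau$. So for $y\in\{x,2x\}$,
\[
 \E_i[Y_0Y_y]=4\theta^2\int_0^1\!\!\int_0^1\Gamma_i\big(\rho(y+y_1-y_2)\big)\,dy_1\,dy_2 .
\]
The arguments of $\Gamma_i$ lie in $[r_0,5r_0]$ and are within $\rho$ of $\rho y$. Replacing them by $\rho y$ changes the two main terms of Proposition~\ref{prop:cov} by $O(Sr_0^{-3})$. The terms in $\kappa$ then cancel in $\Xi$, leaving
\[
 \E_1\Xi-\E_2\Xi=\frac{4\theta^2}{(2r_0)^3}\Big(-\frac\gamma2+O(S+e^{-A}+A^3S^2)\Big).
\]
Choose first $A$ large and then $S_0$ small, so that the error term is at most $\gamma/4$ in absolute value for $S\le S_0$. The two means then differ by at least $cr_0^{-3}$.

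Since $\lambda\ge1$, we have $\E\tau^4\le24$. By Jensen's inequality each $Y_y$ has a bounded fourth moment, so $\Xi$ has bounded variance under both hypotheses. Chebyshev's inequality shows that $Cr_0^6$ chromosomes suffice.
\end{proof}

\section{Discussion}\label{sec:disc}

For the histories studied here, exact coalescence times reveal a difference of duration $S$ after order $1/S$ loci. Sequence data at loci of fixed length need order at least $S^{-2M}$, and sequencing more individuals does not help. This happens with fixed population sizes and at a fixed time in the past, so it is a separate obstacle from the loss of lineages in deep history emphasized in~\cite{KMRR,TS}.

The results have two limitations. The rates are worst case, and the hard histories have closely spaced bottlenecks. Also, Theorem~\ref{thm:arg} is a statement about the coalescent limit. Its test detects a very small correlation between distant sites, and we do not propose it for real genomes. It does show that a lower bound proved under the SMC or SMC$'$ need not hold in the exact model, even up to a polynomial.

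\subsection{Open problems}

\noindent\textbf{Estimation from long chromosomes.} Theorem~\ref{thm:arg} concerns one pair of histories. In the exact model, can every history in $\mathcal B_k$ be estimated at a rate polynomial in the total sequence length, with an exponent that does not depend on $k$?

\smallskip\noindent\textbf{Epochs of unknown size.} A history in $\mathcal B_k$ has at most $2k+1$ epochs. So for odd $K\ge3$, Corollary~\ref{cor:rate} gives a lower bound of order $L^{-1/(2K-2)}$ for estimating a history with $K$ epochs and sizes in $[b,1]$, in $L^1$ distance. What is the correct exponent when the sizes are unknown, and does it depend on $n$?

\smallskip\noindent\textbf{Growing samples.} The constant in Theorem~\ref{thm:smc} depends on the sample size. Can it be made uniform in $n$, as in Theorem~\ref{thm:main}?

\end{document}
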